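# Stationary Points of Robust Kernel-based Regression: Uniqueness and a Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized kernel regression with a redescending loss is a non-convex problem. Its learning theory concerns the global minimizer, whereas algorithms are only known to reach stationary points. We determine when this difference matters, for every fixed scaling parameter $\sigma$ and without moment assumptions on the noise. If the target function has regularity $r\ge 1/2$, then with high probability the objective has exactly one stationary point in the whole reproducing kernel Hilbert space. This point attains the minimax rate for $r\le1$, and reweighted least squares finds it in polynomially many steps from any start. For $r<1/2$ the answer depends on the decay $V'(s)\asymp s^{-q}$ of the windowing function. Consistency of all stationary points is guaranteed if and only if $r\ge\frac12(1-\frac1q)$, and we find the exact error exponent of the worst one. The threshold is $0$ for the Cauchy loss, $1/4$ for the Geman–McClure loss and $1/2$ for the Welsch (correntropy) loss.

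## 1 Introduction

Regression data often contain outliers or impulsive noise, and a common remedy is a loss whose derivative returns to zero at large residuals. Let $X$ be a compact metric space and let $D=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from a probability measure $\rho$ on $X\times\mathbb R$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space (RKHS) of a Mercer kernel $K$. A windowing function $V$ and a scaling parameter $\sigma>0$ define the loss $l_\sigma(u)=\sigma^2V(u^2/\sigma^2)$. The robust regression scheme minimizes
$$F(f)=\frac1{2n}\sum_{i=1}^n l_\sigma(f(x_i)-y_i)+\frac\lambda2\|f\|_K^2,\qquad f\in\mathcal H_K.\tag{1.1}$$
The usual solver is iteratively reweighted least squares (IRLS). With $w(u)=V'(u^2/\sigma^2)$, it reads
$$f^{(k+1)}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n w\big(f^{(k)}(x_i)-y_i\big)(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1.2}$$

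For redescending losses $F$ is not convex. The error bounds for such schemes in [10, 11, 17, 18] are stated for a global minimizer, while (1.2) is known to reach one when the loss is convex [8]. Guo, Christmann and Shi [13, Section 3] point out this gap for the Welsch loss. It has been avoided by changing the estimator to early-stopped or online gradient descent and letting $\sigma$ grow polynomially in $n$ [13, 14, 16]. In that regime the weight of any fixed residual tends to one.

The goal of this paper is to decide whether (1.1) itself, with $\sigma$ fixed, has bad stationary points. Our starting point is an idea of Yu, Ho and Zhou [18] in distribution regression. They write the first-order condition of the non-convex scheme as a ridge equation plus a remainder, and control the remainder by an a priori bound on $\|f\|_K$. Although they apply this identity to the minimizer, it holds at every stationary point. Their norm bound has order $\lambda^{-1/2}$, so they need a large $\sigma$. We expand around the noise instead of around zero residual, and we derive from stationarity a norm bound strong enough to make the remainder small at fixed $\sigma$.

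The main contributions are as follows. (i) For targets in $\mathcal H_K$, we prove uniqueness of the stationary point, optimal learning rates, and global convergence of (1.2). No constraint or initial estimate is needed. (ii) For rougher targets, we bound the error of all stationary points and show that the exponent is attained by local minimizers, already for the Gaussian kernel. This gives the sharp regularity threshold.

## 2 Main results

We normalize $K(x,x)\le1$, so that $\|f\|_\infty\le\|f\|_K$, and fix any $\sigma>0$. The function $V$ is concave and continuously differentiable, with $V(0)=0$, $V'(0)=1$ and $V'>0$. Put $\psi(u)=uw(u)=\frac12l_\sigma'(u)$. We assume that $\psi$ is differentiable and that, for some $\Lambda\ge1$ and all $u,u'$,
$$|\psi(u)|,\ |\psi'(u)|,\ |u\psi(u)|,\ |u\psi'(u)|\le\Lambda,\qquad|\psi'(u)-\psi'(u')|\le\Lambda|u-u'|.\tag{2.1}$$
We say that $V$ has *order* $q\in[1,\infty)$ if $V'(s)\asymp(1+s)^{-q}$, and order $\infty$ if $V'$ decays faster than every power. The standard examples are:

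| Loss | $V'(s)$ | Order $q$ |
|---|---|---|
| Cauchy | $(1+s)^{-1}$ | $1$ |
| Geman–McClure | $(1+s)^{-2}$ | $2$ |
| Welsch | $e^{-s}$ | $\infty$ |

The model is $y=f_\rho(x)+\epsilon$ with $|f_\rho|\le M$ and $M\ge1$. Write $m_x(t)=\mathbb E[\psi(t-\epsilon)\mid x]$. The *noise conditions* require that, for some $c_N\in(0,1]$ and all $x$,
$$t\,m_x(t)\ge c_N\,t\psi(t)\qquad(t\in\mathbb R),\tag{2.2}$$
$$t\,m_x(t)\ge c_N\,\mathbb E[\psi(t-\epsilon)^2\mid x]\qquad(|t|\ge1).\tag{2.3}$$
Both hold for noise-free data. By Lemma 4 they also hold, for every $\sigma$, for independent Gaussian, Laplace, Student, Cauchy and centered uniform noise, and for finite mixtures of these. For the Cauchy loss they hold for every symmetric unimodal noise density. Section 5.6 shows that (2.3) cannot be dropped.

Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, let $K_x=K(x,\cdot)$, and let $L_Kf=\int f(x)K_x\,d\rho_X$. The *regularity* and *capacity conditions* are
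$$f_\rho=L_K^rg_\rho\quad\text{for some }g_\rho\in L^2_{\rho_X},\ r>0,\tag{2.4}$$
$$\mathcal N(\lambda):=\operatorname{Tr}\big((\lambda I+L_K)^{-1}L_K\big)\le C_0\lambda^{-\beta}\quad\text{for all }\lambda>0,\tag{2.5}$$
with $0<\beta\le1$. Condition (2.5) always holds with $\beta=C_0=1$, and (2.4) implies the same condition for every smaller $r$.

We assume (2.1)–(2.5) throughout. Constants never depend on $n$, $\lambda$ or $\delta$, and $c,C>0$ may change from line to line. The set of stationary points is $\mathcal S=\{f\in\mathcal H_K:\nabla F(f)=0\}$.

Our first result concerns targets in $\mathcal H_K$.

**Theorem 1.** *Let $r\in[1/2,1]$. There are $c_0,\lambda_0,c,C>0$ such that, if $(c_0n)^{-1/(2r+\beta)}\le\lambda\le\lambda_0$, the following hold with probability at least $1-5\exp(-c_0n\lambda^{2r})$.*

1. *$\mathcal S$ consists of one point $\hat f$, the global minimizer of $F$.*
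2. *$\|\hat f-f_\rho\|_\rho\le C\lambda^r$ and $\|\hat f-f_\rho\|_K\le C\lambda^{r-1/2}$.*
3. *For every $f^{(0)}\in\mathcal H_K$, the iterates (1.2) satisfy*
$$\|f^{(k)}-\hat f\|_K\le C\lambda^{-1}e^{-c\lambda^2k}\|f^{(0)}-\hat f\|_K.$$

The smallest admissible $\lambda$ gives the rate $n^{-r/(2r+\beta)}$, which is minimax already for Gaussian noise [2, 3]. The constants deteriorate as $w(1+4\|f_\rho\|_K)$ decreases, so a small $\sigma$ may require a large sample.

Among results on the robust kernel scheme, [18] obtains this rate for the global minimizer when $\sigma\ge n^{(2+r)/(4r+2\beta)}$, in the case of the three losses above. The recent analysis of gradient descent in [16] uses the same condition. These papers estimate the conditional mean under arbitrary bounded noise, whereas (2.2) is a centering assumption that allows $\sigma$ to stay fixed. Wen, Betken and Koolen [17] obtain nearly optimal rates for a clipped Cauchy scheme with a sufficiently large fixed $\sigma$, again for the global minimizer.

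Feng [9, Section 5] asked whether correntropy learns the conditional median beyond the symmetric stable noise of [11], and for which $\sigma$. He also asked whether the penalized scheme has exponential-type error bounds without light tails. Theorem 1 answers both questions for the noise in Lemma 4(b) and every $\sigma$.

Stationary points are better understood in linear models. Loh [15] treats those within a fixed distance of the truth. Mei, Bai and Montanari [5] prove uniqueness on a bounded ball in finite dimension, for sub-Gaussian designs with well-conditioned covariance. Montanari and Saeed [6] study bounded local minimizers for Gaussian designs in proportional dimension. Foster, Sekhari and Sridharan [12] give dimension-free bounds on a bounded ball, with excess risk of order $n^{-1/2}$ when the covariance has no spectral lower bound.

Condition (2.2) is a quantitative form of the noise condition in [5], and we follow that paper in treating a near and a far region separately. In our setting the far region is unbounded and the eigenvalues tend to zero. Theorem 3 shows that this can change the conclusion.

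The unique stationary point is asymptotically a least squares estimator on pseudo-data. For M-type splines, this kind of linearization goes back to Cox [7].

**Corollary 1.** *In Theorem 1, suppose that $\epsilon$ is independent of $x$, and let $a=\mathbb E\psi'(\epsilon)$. Let $f^{ls}$ be the kernel ridge estimator with parameter $\lambda/a$ and outputs $f_\rho(x_i)+\psi(\epsilon_i)/a$. On the same event,*
$$\|\hat f-f^{ls}\|_\rho\le C\lambda^{2r-1/2}.$$

For $r>1/2$ this gap is $o(\lambda^r)$. The effective noise variance is therefore $\mathbb E\psi(\epsilon)^2/a^2$. It equals the inverse Fisher information when $\psi$ is proportional to the score, as for Student noise with the matching Cauchy loss.

We now turn to $r<1/2$. Let $\pi f$ denote $f$ clipped to $[-M,M]$. Clipping is applied only to the output and does not alter $F$.

**Theorem 2.** *Let $V$ have order $q<\infty$ and let $r\in(0,1/2)$. There are $c_0,\lambda_0,C>0$, depending only on $V,\sigma,M,c_N,C_0,\beta$ and $\|g_\rho\|_\rho$, with the following property. Suppose that $\lambda\le\lambda_0$ and that either*

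- *$\lambda\ge(c_0n)^{-1/(1+\beta)}$, or*
- *$|y|\le M$ almost surely and $\lambda\ge n^{-1/(2r+\beta)}$.*

*Then for $\delta\in(0,1)$, with probability at least $1-\delta-\exp(-\lambda^{-\beta})$,*
$$\sup_{f\in\mathcal S}\|\pi f-f_\rho\|_\rho^2\le C\delta^{-q}\lambda^{1-q(1-2r)}.$$

For the Cauchy loss and bounded outputs, every stationary point thus attains the usual rate $n^{-r/(2r+\beta)}$, however small $r$ is. For $q>1$ the exponent is worse than $2r$. The next theorem shows that this cannot be avoided, even without noise.

**Theorem 3.** *Let $V$ have order $q\in[1,\infty]$ and let $r\in(0,1/2)$.*

*(a) Let $K(x,x')=e^{-(x-x')^2/2}$ on $[-1,1]$ and $\vartheta=\max\{0,1-q(1-2r)\}$. For every sufficiently small $\lambda$ there is a noise-free $\rho$, with $M=c_N=1$, $\|g_\rho\|_\rho\le3$ and $C_0=3$ for every $\beta$, such that with probability at least $1-3\exp(-cn\lambda^{2r})$ some local minimizer $f$ of $F$ satisfies*
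$$\|\pi f-f_\rho\|_\rho^2\ge c\lambda^\vartheta.$$

*(b) Let $r<\frac12(1-\frac1q)$. There are a fixed Mercer kernel and a fixed noise-free $\rho$, satisfying (2.4) and, for every $\beta$, (2.5), with the following property. If $\lambda\to0$ and $\log(1/\lambda)=O(\log n)$, then with probability tending to one $F$ has a non-global local minimizer $f$ with $\|\pi f-f_\rho\|_\rho^2\ge1/2$.*

Our last result states the threshold, including its endpoint.

**Corollary 2.** *Let $V$ have order $q\in[1,\infty]$, let $r>0$, and let $\lambda\to0$ with $n\lambda^2\to\infty$. Then $\sup_{f\in\mathcal S}\|\pi f-f_\rho\|_\rho\to0$ in probability for all $K$ and $\rho$ satisfying (2.2)–(2.4) if and only if*
$$r\ge\frac12\Big(1-\frac1q\Big).$$

The threshold has a simple interpretation. Fitting a rough target on one part of $X$ can extrapolate to a value $T\approx\lambda^{r-1/2}$ on another part. The data there pull the function back with force $\psi(T)\approx T^{1-2q}$, while undoing the extrapolation requires a force of order $\lambda T$. The two balance when $q(1-2r)=1$.

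## 3 Sampling operators

Write $P$ for expectation under $\rho$ and $P_n$ for the sample mean. Put
$$\|u\|_D^2=P_nu^2,\qquad\|u\|_\lambda^2=\|u\|_\rho^2+\lambda\|u\|_K^2=\|(\lambda I+L_K)^{1/2}u\|_K^2.$$
We use the empirical operators and the noise term
$$L_{K,D}u=P_n[u(x)K_x],\qquad H_Du=P_n[\psi'(\epsilon)u(x)K_x],\qquad\Psi_D=P_n[\psi(\epsilon)K_x].$$
From now on $\lambda\le1$. The first lemma collects standard tools.

**Lemma 1.** *(a) Let $U\subset\mathcal H_K$ have $\|\cdot\|_\lambda$-diameter at most $d$. Suppose that functions $\xi_f(x,y)$, $f\in U$, satisfy $|\xi_f|\le G$, $P\xi_f^2\le v^2$ and $|\xi_f-\xi_{f'}|\le B|f(x)-f'(x)|$. Then for $s>0$, with probability at least $1-e^{-s}$,*
$$\sup_{f\in U}(P-P_n)\xi_f\le4Bd\sqrt{\mathcal N(\lambda)/n}+v\sqrt{2s/n}+3Gs/n.$$

*(b) A ball of radius $R$ in $\mathcal H_K$ can be partitioned into at most $\exp(C\lambda^{-\beta})$ sets of $\|\cdot\|_\lambda$-diameter at most $3\sqrt\lambda R$.*

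*Proof.* (a) Talagrand's inequality, in the form of [1, Theorem 2.1] with $\alpha=1$, gives the bound with first term $4\,\mathbb E\sup_f\frac1n\sum_i\varsigma_i\xi_f(x_i,y_i)$, where the $\varsigma_i$ are independent signs. By the contraction inequality [1, Theorem A.6] and Cauchy–Schwarz, this expectation is at most
$$Bd\;\mathbb E\Big\|(\lambda I+L_K)^{-1/2}\frac1n\sum_i\varsigma_iK_{x_i}\Big\|_K\le Bd\sqrt{\mathcal N(\lambda)/n}.$$

(b) The positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $L_K$ satisfy $j/2\le\mathcal N(\mu_j)\le C_0\mu_j^{-\beta}$. In $L^2_{\rho_X}$, the unit ball of $\mathcal H_K$ is therefore an ellipsoid with semi-axes $O(j^{-1/(2\beta)})$. Such an ellipsoid is covered by $\exp(C\varepsilon^{-2\beta})$ balls of radius $\varepsilon\le1$ [4, Proposition 1.3.2]. Take $\varepsilon=\sqrt\lambda$ and rescale. ∎

**Lemma 2.** *Let $\lambda^{-\beta}/n\le\eta\le\lambda$. With probability at least $1-4e^{-n\eta}$, all $u\in\mathcal H_K$ satisfy*
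$$|(P_n-P)u^2|\le\zeta\|u\|_\lambda^2,\qquad|(P_n-P)[\psi'(\epsilon)u^2]|\le\zeta\|u\|_\lambda^2,\qquad\zeta=C\sqrt{\eta/\lambda}.$$

*Proof.* On $U=\{\|u\|_\lambda\le1\}$ we have $|u|\le\lambda^{-1/2}$. Apply Lemma 1(a) to $\pm u^2$ and $\pm\psi'(\epsilon)u^2$, with $d=2$, $G=\Lambda/\lambda$, $v=\Lambda\lambda^{-1/2}$, $B=2\Lambda\lambda^{-1/2}$ and $s=n\eta$. ∎

## 4 Key analysis and gradient decomposition

### 4.1 Basic representations and bounds

The gradient of (1.1) is $\nabla F(f)=P_n[\psi(f(x)-y)K_x]+\lambda f$. The next lemma is the counterpart of [18, Lemma 2]. For $r\ge1/2$ we identify $f_\rho$ with its representative of minimal norm in $\mathcal H_K$.

**Lemma 3.** *Let $r\ge1/2$. Then*
$$\nabla F(f)=(\lambda I+H_D)(f-f_\rho)-\Psi_D+\lambda f_\rho+E_D(f),\tag{4.1}$$
*where $E_D(f_\rho)=0$. If $f$ and $f'$ lie within $\mathcal H_K$-distance $\tau$ of $f_\rho$, then for all $u\in\mathcal H_K$,*
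$$|\langle E_D(f)-E_D(f'),u\rangle_K|\le\Lambda\tau\|f-f'\|_D\|u\|_D.\tag{4.2}$$

*Proof.* Put $\chi_i(t)=\psi(t-\epsilon_i)+\psi(\epsilon_i)-\psi'(\epsilon_i)t$. Then (4.1) holds with $E_D(f)=\frac1n\sum_i\chi_i\big((f-f_\rho)(x_i)\big)K_{x_i}$. Since $\psi$ is odd, $\chi_i(0)=0$ and $|\chi_i'(t)|\le\Lambda|t|$. Cauchy–Schwarz gives (4.2). ∎

We next verify the noise conditions.

**Lemma 4.** *(a) Condition (2.2) holds if $\epsilon$ is independent of $x$ and has an even density $\varphi$ that is non-increasing on $(0,\infty)$.*

*(b) If moreover $t^\kappa\varphi(t)$ is non-increasing for large $t$, for some $\kappa>0$, then (2.3) holds.*

*(c) If $q=1$ or $\epsilon$ is bounded, then (2.2) implies (2.3), possibly with a smaller $c_N$.*

*Proof.* In (a) and (b), $m=m_x$ is odd, so let $t>0$. We have
$$m(t)=\int_0^\infty\psi(u)[\varphi(t-u)-\varphi(t+u)]\,du,\tag{4.3}$$
and the integrand is nonnegative.

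(a) The law of $\epsilon$ is a mixture of uniform laws on $[-Z,Z]$ with $Z>0$. Hence
$$m(t)=\mathbb E\,\frac{l_\sigma(t+Z)-l_\sigma(t-Z)}{4Z}>0,\qquad m'(0)=\mathbb E\,w(Z)>0.\tag{4.4}$$
By continuity, (2.2) holds on bounded intervals. Choose $A$ with $\mathbb P(0\le\epsilon\le A)\ge1/4$. Restricting (4.3) to $[t-A,t]$ gives, for large $t$,
$$m(t)\ge(t-A)w(t)\big[\tfrac14-\mathbb P(\epsilon\ge2t-A)\big]\ge\psi(t)/8.$$

(b) On bounded subsets of $\{|t|\ge1\}$, (2.3) follows from (2.2) and $|\psi|\le\Lambda$. We may assume that $\kappa\le1$ and that the monotonicity holds on $[t_0,\infty)$, with $t_0\ge1$.

Let $t\ge t_0$, $u>0$ and $z=\max\{|t-u|,t_0\}$. Then $t+u-z\ge\min\{t,u\}$ and $\varphi(t+u)\le(z/(t+u))^\kappa\varphi(t-u)$. Since $1-\alpha^\kappa\ge\kappa(1-\alpha)$ for $\alpha\in[0,1]$,
$$t[\varphi(t-u)-\varphi(t+u)]\ge\frac\kappa2\min\Big\{u,\frac{t^2}u\Big\}\varphi(t-u)\ge\frac\kappa{2\Lambda}\psi(u)\varphi(t-u).$$
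Insert this in (4.3) and use $\mathbb E\psi(t-\epsilon)^2\le2\int_0^\infty\psi(u)^2\varphi(t-u)\,du$.

(c) As in (b), only large $|t|$ matter. If $q=1$, then $t\psi(t)$ is bounded below there. If $\epsilon$ is bounded, then $\psi(t-\epsilon)^2\le\Lambda t\psi(t-\epsilon)$ there. ∎

### 4.2 A gradient bound on the whole space

For $f\in\mathcal H_K$ put $t_f=f-f_\rho$ and
$$\mathcal Q(f)=P\big[t_f(x)\,m_x(t_f(x))\big]\ge0.$$
This quantity can be small when $f$ is very far from $f_\rho$, so it does not localize $f$ in $L^2_{\rho_X}$. We use it to control the variance on each cell of a partition, and use the penalty to absorb the oscillation within the cell.

**Proposition 1.** *Fix $f_*\in\mathcal H_K$, put $b=f_*-f_\rho$, and let $\eta\ge\max\{\lambda^{-\beta}/n,\lambda^3\}$. Assume that (A) $\eta\le\lambda$, or (B) $|y|\le M$ almost surely. With probability at least $1-e^{-n\eta}$, every $f=f_*+h\in\mathcal H_K$ satisfies*
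$$P_n[\psi(f(x)-y)h(x)]\ge\frac12\mathcal Q(f)-\frac\lambda8\|h\|_K^2-C_1\big(\eta\Gamma+\|b\|_\rho^2+\|b\|_D^2\big).\tag{4.5}$$
*Here $\Gamma=1+\|f_*\|_K^2+\|h\|_K^2$ in case (A) and $\Gamma=1$ in case (B). The constant $C_1\ge1$ depends only on $V,\sigma,M,c_N,C_0,\beta$.*

*Proof.* By (2.2) and continuity, $m_x(0)=0$. Thus $|m_x(t)|\le\Lambda|t|$ and $m_x(t)^2\le\Lambda t\,m_x(t)$. For any function $b'$ with $|b'|\le|b|$, it follows that
$$|P[m_x(t_f)b']|\le\sqrt{\Lambda\mathcal Q(f)}\,\|b\|_\rho\le\tfrac14\mathcal Q(f)+\Lambda\|b\|_\rho^2.\tag{4.6}$$

*Step 1: very large $h$.* Since $t_f=h+b$, (4.6) gives $\frac34\mathcal Q(f)\le\Lambda\|h\|_K+\Lambda\|b\|_\rho^2$. The left side of (4.5) is at least $-\Lambda\|h\|_K$. Hence (4.5) holds deterministically when $\|h\|_K\ge16\Lambda/\lambda$.

*Step 2: mean and variance.* Let $\bar b$ be $b$ clipped to $[-1,1]$, and put $\xi_f=\psi(t_f-\epsilon)(t_f-\bar b)$. From $|b-\bar b|\le b^2$ and (4.6),
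$$P_n[\psi(f(x)-y)h]\ge P_n\xi_f-\Lambda\|b\|_D^2,\qquad P\xi_f\ge\tfrac34\mathcal Q(f)-\Lambda\|b\|_\rho^2.\tag{4.7}$$
We claim that on the ball $\|f-f_*\|_K\le R$,
$$|\xi_f|\le B,\qquad|\xi_f-\xi_{f'}|\le B|f(x)-f'(x)|,\qquad P\xi_f^2\le B^2\big(\mathcal Q(f)+\|b\|_\rho^2\big),\tag{4.8}$$
where $B=C(1+\|f_*\|_K+R)$ in case (A), $B=C$ in case (B), and $C\ge1$. Since $\xi_f^2\le2t_f^2\psi(t_f-\epsilon)^2+2\Lambda^2b^2$, the third bound follows once we show, for the relevant $t$,
$$t^2\,\mathbb E[\psi(t-\epsilon)^2\mid x]\le\tfrac12B^2\,t\,m_x(t).\tag{4.9}$$
For $|t|\le4M$, (4.9) follows from (2.2) in both cases.

In case (A), $|t_f|\le S:=M+\|f_*\|_K+R$. On $[-S,S]$, the map $t\mapsto\psi(t-\epsilon)(t-\bar b)$ and its derivative are bounded by $\Lambda(S+2)$. For $1\le|t|\le S$, (4.9) follows from (2.3).

In case (B), $|\epsilon|\le2M$. Write the same map as $\psi(u)(u+\epsilon-\bar b)$ with $u=t-\epsilon$. By (2.1), it and its derivative are bounded by $\Lambda(2M+3)$ on $\mathbb R$. For $|t|>4M$ we have $0\le t\psi(t-\epsilon)\le2\Lambda$, which gives (4.9). This proves (4.8).

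*Step 3: uniformity.* Consider the radii $R_k=2^k\sqrt{\eta/\lambda}$, $k\ge0$, up to the first one exceeding $16\Lambda/\lambda$. Since $\eta\ge\lambda^3$, there are at most $C\log(2/\lambda)$ of them. Partition each ball of radius $R=R_k$ about $f_*$ as in Lemma 1(b). For any cell $U$ and any $f\in U$, (4.8) gives
$$\sup_{f'\in U}(P\xi_{f'}^2)^{1/2}\le B\big(\sqrt{\mathcal Q(f)}+\|b\|_\rho+3\sqrt\lambda R\big).$$
The total number of cells is at most $\exp(C\lambda^{-\beta})\le\exp(Cn\eta)$. Apply Lemma 1(a) to each cell with $s=(C+1)n\eta$, noting that $\mathcal N(\lambda)/n\le C_0\eta$. With probability at least $1-e^{-n\eta}$, for all these radii and all $\|h\|_K\le R$,
$$\begin{aligned}(P-P_n)\xi_f&\le CB\sqrt\eta\,\big(\sqrt{\mathcal Q(f)}+\|b\|_\rho+\sqrt\lambda R\big)+CB\eta\\&\le\tfrac14\mathcal Q(f)+\|b\|_\rho^2+\tfrac1{32}\lambda R^2+CB^2\eta.\end{aligned}$$
Given $h$ with $\|h\|_K<16\Lambda/\lambda$, take the smallest $R_k\ge\|h\|_K$. Then $R_k^2\le4\|h\|_K^2+\eta/\lambda$, and $B^2\le C\Gamma$ in both cases. Combining this with (4.7) proves (4.5). ∎

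### 4.3 A general error bound and a criterion for local minimizers

Let $f_\lambda=(\lambda I+L_K)^{-1}L_Kf_\rho$. It attains the regularization error
$$\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\big\}=\big\langle\lambda(\lambda I+L_K)^{-1}f_\rho,f_\rho\big\rangle_\rho.\tag{4.10}$$

**Theorem 4.** *Let $V$ have order $q<\infty$ and let $\eta\ge\max\{\lambda^{-\beta}/n,\lambda^3\}$. Assume that $\eta\le\lambda/(8C_1)$ or that $|y|\le M$ almost surely. With probability at least $1-\delta-e^{-n\eta}$,*
$$\sup_{f\in\mathcal S}\|\pi f-f_\rho\|_\rho^2\le C\lambda^{1-q}W^q,\qquad W=\lambda+\eta+\mathcal D(\lambda)/\delta.$$

*Proof.* Use Proposition 1 with $f_*=f_\lambda$. By Markov's inequality, $\|b\|_D^2\le\mathcal D(\lambda)/\delta$ with probability at least $1-\delta$. For $f\in\mathcal S$,
$$0=\langle\nabla F(f),h\rangle_K\ge P_n[\psi(f(x)-y)h]+\frac\lambda2\|h\|_K^2-\frac\lambda2\|f_\lambda\|_K^2.$$
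Insert (4.5), noting that $C_1\eta\Gamma\le\lambda\Gamma/8$ in case (A). In both cases we obtain
$$\mathcal Q(f)+\lambda\|f\|_K^2\le CW.$$
In particular, $1+\|t_f\|_\infty^2\le CW/\lambda$. By (2.2), $t\,m_x(t)\ge c\min\{t^2,1\}(1+t^2)^{1-q}$. Therefore
$$\|\pi f-f_\rho\|_\rho^2\le4M^2\,P\min\{t_f^2,1\}\le C(W/\lambda)^{q-1}\mathcal Q(f)\le C\lambda^{1-q}W^q.\qquad∎$$

The lower bounds use the following deterministic alternative.

**Lemma 5.** *Suppose that a fraction $\hat p_*$ of the observations equal $(x_*,0)$, where $K_{x_*}\ne0$. Let $F_0$ be $F$ with these terms removed. If $T>0$ and $\hat p_*w(T)\le\lambda$, then at least one of the following holds.*

*(i) $F$ has a local minimizer with $f(x_*)>T$.*

*(ii) Some minimizer $f$ of $F_0$ on $\{f(x_*)=T\}$ satisfies $\nabla F_0(f)=\nu K_{x_*}$ with $\nu\ge-\lambda T$.*

*Proof.* $F$ is coercive and weakly lower semicontinuous, so it attains its minimum on the half-space $\{f(x_*)\ge T\}$. An interior minimizer gives (i). A boundary minimizer also minimizes $F_0$ on the boundary, and it satisfies $\nabla F(f)=\nu'K_{x_*}$ with $\nu'\ge0$. Then (ii) holds with $\nu=\nu'-\hat p_*w(T)T$. ∎

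## 5 Proofs of main results

Let $g_j$ be the coefficients of $g_\rho$ along the eigenfunctions of $L_K$ with positive eigenvalues $\mu_j$.

### 5.1 The range $r\in[1/2,1]$: proof of Theorem 1

Put $R_0=1+4\|f_\rho\|_K$, $\gamma=c_Nw(R_0)$, $\tau=\gamma/(8\Lambda)$ and $C_2=C_1(1+\|f_\rho\|_K^2)$. Define
$$\mathcal A(\lambda)=\lambda^2\|(\lambda I+L_K)^{-1/2}f_\rho\|_K^2=\sum_j\frac{\lambda^2\mu_j^{2r-1}}{\lambda+\mu_j}g_j^2\le\lambda^{2r}\|g_\rho\|_\rho^2.$$
Dominated convergence gives $\mathcal A(\lambda)=o(\lambda)$, also when $r=1/2$.

Take $\eta=c_0\lambda^{2r}$. Choose $c_0$ so small that $C_2c_0\le\tau^2/8$ and that $\zeta\le\gamma/4$ in Lemma 2. Then choose $\lambda_0\le c_0$ so that $\mathcal A(\lambda)/\gamma\le\lambda\tau^2/8$ for $\lambda\le\lambda_0$. We have
$$\max\{\lambda^{-\beta}/n,\lambda^3\}\le\eta\le\lambda/(8C_1).$$
We work on the events of Lemma 2 and of Proposition 1(A) with $f_*=f_\rho$. Together they have probability at least $1-5e^{-n\eta}$.

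*The far region.* Let $h=f-f_\rho$. We claim that
$$\lambda|\langle f_\rho,h\rangle_K|\le\tfrac14\big(\mathcal Q(f)+\lambda\|h\|_K^2\big)+\mathcal A(\lambda)/\gamma.$$
For $\|h\|_K\ge R_0$ this is Cauchy–Schwarz. For $\|h\|_K\le R_0$, (2.2) gives $\mathcal Q(f)\ge\gamma\|h\|_\rho^2$, and the left side is at most $\sqrt{\mathcal A(\lambda)}\|h\|_\lambda\le\frac\gamma4\|h\|_\lambda^2+\mathcal A(\lambda)/\gamma$.

Together with (4.5), the claim shows that every $f\in\mathcal H_K$ satisfies
$$\langle\nabla F(f),h\rangle_K\ge\frac14\mathcal Q(f)+\frac\lambda2\|h\|_K^2-\big(C_2\eta+\mathcal A(\lambda)/\gamma\big).\tag{5.1}$$
The last bracket is at most $\lambda\tau^2/4$. Hence
$$\|\nabla F(f)\|_K\ge\lambda\|h\|_K/4\qquad\text{whenever }\|h\|_K\ge\tau.\tag{5.2}$$

*The near region.* By (2.2), $\mathbb E[\psi'(\epsilon)\mid x]=m_x'(0)\ge\gamma$. Let $f$ and $f'$ lie within distance $\tau$ of $f_\rho$, and put $u=f-f'$. Lemmas 2 and 3 give
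$$\langle\nabla F(f)-\nabla F(f'),u\rangle_K\ge(\gamma-\zeta-2\Lambda\tau)\|u\|_\lambda^2\ge\frac\gamma2\|u\|_\lambda^2.\tag{5.3}$$

A global minimizer $\hat f$ exists by coercivity and weak lower semicontinuity. By (5.2), all stationary points lie in the near region, and by (5.3) there is only one. This proves part 1. Evaluating (5.1) at $\hat f$ gives $\|\hat f-f_\rho\|_\lambda^2\le C\lambda^{2r}$, which proves part 2.

*Convergence of IRLS.* In the far region $\|f-\hat f\|_K\le2\|h\|_K$. Thus (5.2) and (5.3) imply
$$\|\nabla F(f)\|_K\ge\frac{\gamma\lambda}8\|f-\hat f\|_K\qquad\text{for all }f\in\mathcal H_K.\tag{5.4}$$
Concavity of $V$ gives $l_\sigma(u)\le l_\sigma(u_0)+w(u_0)(u^2-u_0^2)$. So $f^{(k+1)}$ minimizes a quadratic majorant of $F$ that has the same value and gradient as $F$ at $f^{(k)}$. Its Hessian is at most $2I$. With $\Delta_k=F(f^{(k)})-F(\hat f)$, we obtain
$$\Delta_k-\Delta_{k+1}\ge\frac14\|\nabla F(f^{(k)})\|_K^2\ge\frac{\gamma^2\lambda^2}{256}\|f^{(k)}-\hat f\|_K^2.$$
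Since $\nabla F$ is $2\Lambda$-Lipschitz, $\Delta_k\le\Lambda\|f^{(k)}-\hat f\|_K^2$. It follows that
$$\Delta_{k+1}\le\Big(1-\frac{\gamma^2\lambda^2}{256\Lambda}\Big)\Delta_k,\qquad\|f^{(k)}-\hat f\|_K\le\frac{16}{\gamma\lambda}\sqrt{\Delta_k}.$$
This proves part 3. ∎

### 5.2 Proof of Corollary 1

The ridge equation for $f^{ls}$ is $(\lambda I+aL_{K,D})(f^{ls}-f_\rho)=\Psi_D-\lambda f_\rho$. Put $u=\hat f-f^{ls}$ and $h=\hat f-f_\rho$. Then (4.1) gives
$$(\lambda I+aL_{K,D})u=-(H_D-aL_{K,D})h-E_D(\hat f).$$
We have $\gamma\le a\le\Lambda$. By independence and Lemma 2, the symmetric bilinear form of $H_D-aL_{K,D}$ has norm at most $(1+\Lambda)\zeta$ with respect to $\|\cdot\|_\lambda$. Taking the inner product with $u$ and using (4.2), we get
$$\gamma(1-\zeta)\|u\|_\lambda\le\big((1+\Lambda)\zeta+2\Lambda\|h\|_K\big)\|h\|_\lambda\le C\lambda^{r-1/2}\lambda^r.\qquad∎$$

### 5.3 The range $r\in(0,1/2)$: proof of Theorem 2

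By (4.10),
$$\mathcal D(\lambda)=\lambda^{2r}\sum_j\frac{\lambda^{1-2r}\mu_j^{2r}}{\lambda+\mu_j}g_j^2\le\lambda^{2r}\|g_\rho\|_\rho^2.\tag{5.5}$$
Set $c_0=\lambda_0=1/(8C_1)$. Apply Theorem 4 with $\eta=c_0\lambda$ in the first case and $\eta=\lambda^{2r}$ in the second. In both cases $\eta\ge\lambda^3$, $n\eta\ge\lambda^{-\beta}$ and $W\le C\lambda^{2r}/\delta$. ∎

### 5.4 Proof of Theorem 3

Of the order condition, we use only $w(T)\le CT^{-2q}$ for $T\ge1$. If $V$ has order $\infty$, we may therefore replace $q$ by a finite number with $q(1-2r)>1$. In both constructions $y=f_\rho(x)$, so (2.2) and (2.3) hold with $c_N=1$.

**(a)** Put
$$s=\sqrt\lambda,\qquad\theta=\lambda^r,\qquad T=c_1\theta/s,\qquad p_*=c_2\lambda^\vartheta,$$
where $c_1\le1$ and $c_2\le1/2$ are chosen below. Give mass $p_*$ to $x_*=1$, and mass $(1-p_*)/2$ to each of $\pm s$. Set $f_\rho(\pm s)=\pm\theta$ and $f_\rho(1)=0$.

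*The assumptions.* We have $\mathcal N(u)\le\min\{3,1/u\}\le3u^{-\beta}$. The functions $x^ke^{-x^2/2}/\sqrt{k!}$ form an orthonormal basis of $\mathcal H_K$. For small $s$, a multiple of $(x-x^3)e^{-x^2/2}$ therefore interpolates $f_\rho$ with norm at most $3\theta/s$. Hölder's inequality gives
$$\|L_K^{-r}f_\rho\|_\rho\le\|f_\rho\|_\rho^{1-2r}\|L_K^{-1/2}f_\rho\|_\rho^{2r}\le\theta^{1-2r}(3\theta/s)^{2r}\le3.$$

*The sample.* Since $\vartheta\le2r$, Chernoff's bounds show that the empirical frequencies satisfy $\hat p_\pm\ge1/8$ and $\hat p_*\le2p_*$ with the stated probability. Since $\vartheta+q(1-2r)\ge1$, for any $c_1$ we can choose $c_2$ so that $2p_*w(T)\le\lambda$. Lemma 5 then applies.

*Excluding alternative (ii).* Let $f$ be as in (ii). The multiple of $(x^2-s^2)e^{-x^2/2}$ that equals $T$ at $1$ vanishes at $\pm s$ and has norm at most $3T$. Since $l_\sigma(u)\le u^2$, comparison with this function gives $F_0(f)\le5\theta^2$. Hence $l_\sigma(f(\pm s)\mp\theta)\le80\theta^2<l_\sigma(1)$ for small $\lambda$, and
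$$\omega_\pm:=\hat p_\pm\,w(f(\pm s)\mp\theta)\ge w(1)/8.$$
Put $A=\lambda I+\sum_\pm\omega_\pm K_{\pm s}\otimes K_{\pm s}$. The equation $\nabla F_0(f)=\nu K_1$ reads
$$f=\tilde f+\nu A^{-1}K_1,\qquad\tilde f=\theta A^{-1}(\omega_+K_s-\omega_-K_{-s}).$$
Since $0\le\langle A^{-1}K_1,K_1\rangle_K\le1/\lambda$ and $\nu\ge-\lambda T$, evaluation at $1$ gives $\tilde f(1)\le2T$.

On the other hand, put $d_\pm=\lambda/\omega_\pm$ and $k_0=K(s,-s)=e^{-2\lambda}$. Solving the $2\times2$ system for $\tilde f$ gives
$$\tilde f(1)=\theta\,\frac{(1+k_0+d_-)K(s,1)-(1+k_0+d_+)K(-s,1)}{(1+d_+)(1+d_-)-k_0^2}.$$
For small $\lambda$ we have $K(s,1)-K(-s,1)=2e^{-(1+s^2)/2}\sinh s\ge s$. The numerator is thus at least $s-d_+\ge s/2$. The denominator is positive and at most $C\lambda$. Therefore $\tilde f(1)\ge c_3\theta/s$, where $c_3>0$ depends only on $w(1)$. Taking $c_1=\min\{1,c_3/3\}$ gives a contradiction.

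So alternative (i) holds. For small $\lambda$ we have $T\ge1$, and the local minimizer satisfies $\pi f(1)=1$. Its squared error is at least $p_*$.

**(b)** Choose $r'$ with $r<r'<\frac12(1-\frac1q)$. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and put
$$a_j=2^{-j}e_j\quad(j\ge1),\qquad x_*=\sum_{j\ge0}v_je_j,\qquad v_j=\frac1{2(j+1)}.$$
The set $X=\{0,x_*,a_1,a_2,\dots\}$ is compact and lies in the unit ball. Take $K(x,x')=\langle x,x'\rangle$. Then $\mathcal H_K$ is $\ell^2$, and we write $f=\sum_j\alpha_je_j$. Give $x_*$ mass $1/2$ and label $0$. Give $a_j$ mass $p_j=1/(2j(j+1))$ and label $\theta_j=4^{-r'j}$.

*The assumptions.* Since $L_K\preceq x_*\otimes x_*+\sum_{j\ge1}4^{-j}e_j\otimes e_j$ on $\mathcal H_K$, we have $\mu_{j+1}\le4^{-j}$. Thus (2.5) holds for every $\beta$.

To check (2.4), take $\alpha_j=2^j\theta_j$ for $1\le j\le k$ and $\alpha_j=0$ for $j>k$, and choose $\alpha_0$ so that $f(x_*)=0$. Then $\|f-f_\rho\|_\rho\le\theta_k$ and $\|f\|_K\le C2^k\theta_k$. Choosing $4^{-k}\asymp u$ gives $\mathcal D(u)\le Cu^{2r'}$ for $u\le1$. By (4.10), the spectral projection of $f_\rho$ onto $[0,u]$ has squared norm at most $2\mathcal D(u)$. Summing over dyadic $u$ proves (2.4), because $r<r'$.

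*The sample.* Let $J$ be the largest integer with $w(2)p_J4^{-J}\ge4\lambda$. Then $2^J=\lambda^{-1/2+o(1)}$ and $J=O(\log n)$. The empirical frequency of $a_J$ therefore satisfies $\hat p_J\ge p_J/2$ with probability tending to one. Put
$$\alpha^*=2^J\theta_J/2,\qquad T=v_J\alpha^*/2=\lambda^{r'-1/2+o(1)}.$$
Since $q(1-2r')>1$, eventually $w(T)\le\lambda$, and Lemma 5 applies.

*Excluding alternative (ii).* In coordinates, with $\hat p_0=\theta_0=0$, alternative (ii) gives $\sum_jv_j\alpha_j=T$ and
$$\hat p_j2^{-j}\psi(2^{-j}\alpha_j-\theta_j)+\lambda\alpha_j\ge-\lambda Tv_j\qquad(j\ge0).\tag{5.6}$$
The first term is nonpositive when $\alpha_j<0$. Hence $\alpha_j\ge-Tv_j$ for all $j$. It follows that $v_J\alpha_J\le T+T\sum_jv_j^2\le2T$, and so $|\alpha_J|\le\alpha^*$.

The residual $2^{-J}\alpha_J-\theta_J$ thus lies in $[-3\theta_J/2,-\theta_J/2]$. At $j=J$, the left side of (5.6) is at most
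$$-\tfrac12w(2)p_J4^{-J}\alpha^*+\lambda\alpha^*\le-\lambda\alpha^*<-\lambda Tv_J.$$
This is a contradiction.

Hence $F$ has a local minimizer with $f(x_*)>T\ge1$, and its squared clipped error is at least $1/2$. It satisfies $F(f)\ge\hat p_*l_\sigma(1)/2$, where $\hat p_*\to1/2$. In contrast, $\mathbb E\min F\le\mathbb EF(f_\lambda)\le\mathcal D(\lambda)/2\to0$. So with probability tending to one it is not a global minimizer. ∎

### 5.5 Proof of Corollary 2

Necessity is Theorem 3(b). For sufficiency take $\beta=1$. If $r\ge1/2$, apply Theorem 1 with regularity $1/2$, and note that clipping does not increase the error.

If $\frac12(1-\frac1q)\le r<\frac12$, then $q<\infty$. Dominated convergence in (5.5) gives $\mathcal D(\lambda)=o(\lambda^{2r})$. For each fixed $\delta$, Theorem 4 with $\eta=\lambda/(8C_1)$ bounds the squared error by $o(\lambda^{1-q(1-2r)})=o(1)$, with probability at least $1-\delta-o(1)$. ∎

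### 5.6 Condition (2.3) cannot be dropped

Take the Welsch loss with $\sigma=1$, the kernel $K\equiv1$, $f_\rho=0$ and $\lambda=n^{-2/3}$. Let the noise have density
$$\varphi(t)=4^{-k-1}\qquad\text{for }2^k-1\le|t|<2^{k+1}-1,\ k\ge0.$$
This density is symmetric, unimodal and comparable to the Cauchy density. For large $n$, all hypotheses of Theorem 1 other than (2.3) hold with $r=1/2$ and $\beta=1/4$.

Identify $\mathcal H_K$ with $\mathbb R$. Let $t_n$ be the midpoint of the positive step whose index satisfies $\log n\le2^{k-1}<2\log n$. By (4.3), $0\le m(t_n)\le e^{-\log^2n}$. Also $\operatorname{Var}\psi(t_n-\epsilon)\ge c/\log^2n$. Thus
$$F'(t_n)=P_n\psi(t_n-\epsilon)+\lambda t_n$$
has mean $O(n^{-2/3}\log n)$ and standard deviation at least $cn^{-1/2}/\log n$. The summands are bounded, so Lindeberg's theorem gives $\mathbb P(F'(t_n)<0)\to1/2$. On that event, coercivity yields a local minimizer larger than $t_n$. Since $t_n\to\infty$, the conclusion of Theorem 1 fails.
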